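# Optimal Scaling Constants for the Data Movement of Uniform Loop Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a loop program can avoid being limited by memory bandwidth depends on the least data movement that any of its schedules achieves, constant factor included. Automatic tools derive lower bounds with explicit constants, but for time-iterated stencils these bounds have not identified the optimum. For the five PolyBench stencils, the bounds of the IOLB tool are 10 to 39 times below the schedules they were compared with.

We study *uniform programs*: systems of recurrences with constant dependence vectors, a strongly connected data-flow graph, a one-dimensional affine schedule, and dependence circuits that generate the iteration lattice. Recomputation is not allowed. For $d+1$ loops, a large cache of size $S$, and a domain much wider than $S^{1/d}$, we prove that the minimum number of loads per iteration is $(c+o(1))S^{-1/d}$. The constant $c$ can be computed to any precision. For two loops, a potential argument gives $c$ in closed form and shows that parallelogram tiling attains the best constant among all schedules. We also obtain closed forms for a family of programs of every depth. This determines the constants of `jacobi-1d` and `seidel-2d`, and brings the other three gaps below a factor of 1.23.

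## 1 Introduction

Bringing a word from memory to the cache takes much more time and energy than operating on it. The speed that a kernel can reach is therefore limited by its best *operational intensity*, the number of operations per word moved. This ratio is compared with a fixed number, the balance of the machine, so its constant factor matters.

Olivry, Langou, Pouchet, Sadayappan and Rastello [1] showed that lower bounds with scaling constants can be derived automatically. For several linear algebra kernels, the bound from their tool IOLB meets a known schedule. For stencils it is more than ten times smaller, and their analysis leaves open whether the bound or the schedule is at fault. This leads to the question: **what is the best scaling constant over all schedules of such a program, and can an algorithm find it?**

It is not evident that such a constant exists. Schedules are arbitrary orders, and the best ones could look different at every cache size.

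We answer the question for uniform programs (Definition 3) executed without recomputation.

1. At every depth, the optimal constant exists and can be computed to any precision. It depends only on one polytope attached to the program (Theorem 1).
2. At depth two, it is an explicit rational number, attained by classical tiling (Theorem 2).
3. At every depth it lies between two explicit values, which coincide when the polytope is a simplex (Theorem 3).

The algorithm of the first result is an exhaustive search and is far too slow to run. The other two results can be evaluated by hand. We do not obtain a closed form for all programs of depth three or more.

Sec. 2 introduces the ideas on an example, and Sec. 3 gives the model and the theorems. Sec. 4 shows how to carry a schedule from one cache size to another. Sec. 5 and Sec. 6 derive two lower bounds, and Sec. 7 assembles the proofs. Sec. 8 evaluates the results on PolyBench. Sec. 9 discusses earlier work and Sec. 10 concludes.

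## 2 Overview of Approach

**Elementary example.** Consider the recurrence

```
for (i = 1; i <= M; i++)
  for (j = 1; j <= N; j++)
    A[i][j] = f(A[i-1][j], A[i][j-1]);
```

At any instant, call the last available value of a row or column its *head*. Let $\Phi$ count the uncomputed points $(i,j)$ whose row head and column head are both in the cache. Computing a point lowers $\Phi$ by exactly one, and an eviction cannot raise it.

A load raises $\Phi$ by at most $S-1$. This is clear if the loaded value heads only one line. If the value $(i,j)$ heads two, the heads newly paired with one of these lines have second index below $j$, and those paired with the other have second index above $j$. So no cached value is counted twice.

Since $\Phi$ starts and ends at zero, every schedule performs at least $MN/(S-1)$ loads. Strips of width $S-2$ match this to leading order. The sharpened partition argument of Sec. 6 gives only three quarters of this bound.

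**General approach.** The computed part of an iteration space lies below a moving surface, and the values still needed lie along this surface. A *plan* is a piecewise linear version of this picture, with a record of which parts of the surface are kept in the cache.

The main step turns an arbitrary schedule into a plan whose size does not depend on $S$, at almost no extra cost. A plan can in turn be magnified into a schedule for any large cache. So all large caches have nearly the same normalized optimum, and one finite instance approximates it. Lower bounds then need to be proved only for plans, where the potential above becomes a signed area.

## 3 Foundations

### 3.1 CDAG and I/O complexity

Let $V$ be a finite set of vertices of a computational directed acyclic graph (CDAG). Let $\mathrm{In}(V)$ be the set of their predecessors outside $V$. We use the red-white pebble game of [1].

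**Definition 1 (I/O complexity).** The cache holds at most $S$ vertices and starts empty. The vertices of $\mathrm{In}(V)$ are initially available.

- An available vertex may be *loaded*, and a cached vertex may be evicted.
- A vertex of $V$ may be computed, only once, when its predecessors are all cached. It then becomes available and cached.

$Q(V,S)$ is the least number of loads needed to compute $V$.

**Definition 2 (Spill number).** $Z(V,S)$ is the least size of a set $F\subseteq V$ with the following property. In some topological order of $V$, at every instant, at most $S$ computed vertices of $V\setminus F$ have an uncomputed successor in $V$.

**Lemma 1.**

(a) $Z(V,S)\le Q(V,S)$.

(b) If the sets $V_i\subseteq V$ are disjoint, then $\sum_i Z(V_i,S)\le Z(V,S)$.

(c) If $V\subseteq V'$, then $Q(V,S)\le Q(V',S)+|\mathrm{In}(V)|$.

*Proof.* For (a), let $F$ be the vertices of $V$ that are ever loaded. For (b), restrict the order and $F$ to each $V_i$. For (c), load the vertices of $\mathrm{In}(V)$ instead of computing them, and drop all moves outside $V\cup\mathrm{In}(V)$. ∎

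### 3.2 Uniform programs and their cuts

**Definition 3 (Uniform program).** A *uniform program* of depth $n=d+1\ge2$ is a finite data-flow graph (DFG) whose vertices are statements and whose edges $e:a\to b$ carry vectors $\delta_e\in\mathbb Z^n$. Its CDAG has a vertex $(a,z)$ for each statement $a$ and each $z\in\mathbb Z^n$, and edges $(a,z)\to(b,z+\delta_e)$. The vector of a DFG circuit is the sum of its $\delta_e$. We require that:

- **(U1)** the DFG is strongly connected;
- **(U2)** some linear form is positive on every circuit vector;
- **(U3)** the circuit vectors generate the group $\mathbb Z^n$.

Condition (U2) says that a one-dimensional affine schedule exists. Given (U1), condition (U3) says that the CDAG is connected.

For a full-dimensional polytope $\Delta\subset\mathbb R^n$, we write $Q(N\Delta,S)$ for the I/O complexity of the vertices $(a,z)$ with $z\in N\Delta$. Implied constants depend only on the program and on $\Delta$. Those that depend only on the program are computable from it.

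Let $\mathcal C$ be the cone spanned by the circuit vectors, and $\mathcal C^*$ the cone of linear forms that are nonnegative on $\mathcal C$.

**Definition 4 (Cut cost).** Given a linear form $\nu$ and real offsets $o_a$, the *slack* of an edge $e:a\to b$ is $\nu\cdot\delta_e+o_a-o_b$. The offsets are *legal* if all slacks are nonnegative, that is, if $\nu\cdot z-o_a$ never decreases along a CDAG edge. By a shortest-path argument, legal offsets exist exactly when $\nu\in\mathcal C^*$. For such $\nu$, put
$$h(\nu)=\min_{o\ \text{legal}}\ \sum_a\ \max_{e:a\to b}\,(\nu\cdot\delta_e+o_a-o_b).$$

This is the density of values that cross the best cut with normal $\nu$. For a single statement, $h(\nu)=\max_e\nu\cdot\delta_e$.

Equivalently, $h(\nu)$ is the minimum of $\sum_a(o_a-u_a)$ subject to $u_a\le o_b-\nu\cdot\delta_e\le o_a$. These are difference constraints, so:
$$\text{if }\nu(\mathbb Z^n)=\gamma\mathbb Z,\text{ then some optimal offsets lie in }\gamma\mathbb Z.\tag{1}$$

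The function $h$ is convex, homogeneous and piecewise linear. It is positive on $\mathcal C^*\setminus\{0\}$, because each such form is positive on some circuit. Define the rational polytopes
$$U=\{\nu\in\mathcal C^*:h(\nu)\le1\},\qquad W=\{z:|\nu\cdot z|\le1\text{ for all }\nu\in U\},$$
and the number
$$\Pi=\frac1{\max|\det(\nu_0,\dots,\nu_d)|},$$
where the maximum is over $\nu_i\in U$. It is attained at vertices of $U$.

**Theorem 1.** Every uniform program of depth $d+1$ has a constant $c>0$, depending only on $U$, with the following property. For every full-dimensional polytope $\Delta$, all large $S$ and all $N\ge S^{1/d}$,
$$Q(N\Delta,S)=\Big(c+O\big((\log S)^{-1/6}+(S^{1/d}/N)^{1/3}\big)\Big)\frac{\mathrm{vol}(N\Delta)}{S^{1/d}}.$$
There is an algorithm that computes $c$ from the program to any requested precision.

**Theorem 2.** Every uniform program of depth two has $c=\Pi$, and a parallelogram tiling attains this constant.

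**Theorem 3.** Every uniform program of depth $d+1$ satisfies
$$\frac d2\Big(\frac{\mathrm{vol}\,W}{2}\Big)^{1/d}\le c\le d\,\Pi^{1/d}.$$
The two sides are equal if $U$ is a simplex.

### 3.3 Height functions

The cone $\mathcal C$ is pointed and full-dimensional. We fix:

- a primitive integer vector $z^\star$ in its interior;
- a rational form $t$, positive on $\mathcal C\setminus\{0\}$, with $t(z^\star)=1$;
- a linear map $\pi$ from $\mathbb Z^n$ onto $\mathbb Z^d$ with kernel $\mathbb Zz^\star$.

The coordinates $(t,\pi)$ preserve volume. The vertex $(a,z)$ has *time* $t(z)$ and lies *over* $\pi(z)$. The vertices of one statement over a point $x$ form a *column*, in which consecutive times differ by 1. Horizontal distances are measured in the maximum norm.

Write $(1,-p)$ for the form $t-p\cdot\pi$, and put $P=\{p:(1,-p)\in\mathcal C^*\}$. This is a polytope with $0$ in its interior. On $P$, the cost $h(1,-p)$ lies between two positive constants. Legal slacks and differences of legal offsets are $O(1)$ there, because every edge lies on a circuit.

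Choose offsets $o^0$ that give every edge a positive slack for the form $t$. The *level* $t(z)-o^0_a$ then increases strictly along CDAG edges.

The *box* $B(L,H)$ consists of the vertices over $[0,L)^d$ with level in $(0,H]$. We take $H$ to be an integer and $L$ a multiple of the denominator of $t$. Translates of the box then partition the CDAG.

**Lemma 2.** There is a constant $k_0$ with the following property. If $|\pi(z')-\pi(z)|\le1$ and $t(z')\ge t(z)+k_0$, then for all statements $a,b$ there is a path from $(a,z)$ to $(b,z')$ that stays within horizontal distance $k_0$ of $\pi(z)$.

*Proof.* A finitely generated monoid that generates $\mathbb Z^n$ as a group contains all integer points of some translate of its cone [2]. A DFG walk from $a$ to $b$ that visits every statement can absorb any multiset of circuits. So every integer point of some translate of $\mathcal C$ is the vector of a walk from $a$ to $b$.

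Since $z^\star$ is interior to $\mathcal C$, a path exists whenever the time difference is at least some integer $k$. Fix paths for the finitely many cases with time difference in $[k,2k)$. All other cases follow by appending paths with vector $kz^\star$. A suitable $k$ can be found by searching for these finitely many paths. ∎

Let $X$ be a set of vertices over a cube of $\mathbb Z^d$, or over all of $\mathbb Z^d$. Assume that $X$ is closed under taking predecessors over that region. Assume also that it contains all vertices there of low enough level and none of high enough level.

A vertex of $X$ is *live* if it has a successor outside $X$. Let $\lambda_a(x)$ be the number of live vertices in column $(a,x)$. The *height* of this column is
$$f_a(x)=t_0+\#\{\text{vertices of }X\text{ in the column with time}>t_0\},$$
where $t_0$ is the time of any sufficiently low vertex of the column. We use statement 1 as a reference.

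**Lemma 3.** Outside a margin of width $O(1)$ along the sides of the cube:

(a) $0\le t(\delta_e)+f_a(x)-f_b(x+\pi(\delta_e))\le\lambda_a(x)$ for every edge $e:a\to b$;

(b) $|f_a(x)-f_b(x')|=O(1+|x-x'|)$;

(c) every live vertex over $x$ has time $f_1(x)+O(1)$.

*Proof.* The middle term of (a) counts the vertices of $X$ in column $(a,x)$ whose successor along $e$ is not in $X$.

In a column, let $t^+$ be the last time in $X$ and $t^-$ the first time outside $X$. Its height lies in $[t^--1,t^+]$. By Lemma 2, for any two columns at distance at most 1, the $t^+$ of one is less than the $t^-$ of the other plus $k_0$. This gives (b) and (c). ∎

## 4 Rescaling a Schedule

### 4.1 Plans

Fix $\varepsilon$ such that $1/\varepsilon$ is a large integer, and put $\eta=\varepsilon^2$ and $J=\varepsilon^{-6}$. Implied constants do not depend on $\varepsilon$.

Split each unit cube of $[0,m]^d$ into $d!$ simplices according to the order of the coordinates. We call these simplices *cells*.

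**Definition 5 (Plan).** A *front* is a continuous function on $[0,m]^d$ that is affine on each cell, has its gradients in $(1-\eta)P$, and takes values in $\eta\mathbb Z$ at the grid points.

A *plan* of height $\beta$ has a sequence of fronts $g_0\equiv0,\ g_1,\dots,\ g_M\equiv\beta$. Each *step* raises one grid point by $\eta$.

A *facet* $\varphi$ is a cell $\sigma$ together with an affine function that some $g_j$ takes on it. If this function has gradient $p$, the *weight* of the facet is
$$w(\varphi)=\mathrm{vol}(\sigma)\,h(1,-p).$$
The plan also assigns to each facet a *spill* $y(\varphi)\in[0,w(\varphi)]$. Its *cost* is $Y=\sum_\varphi y(\varphi)$. It *uses memory* $s\ge1$ if the sum of $w-y$ over the facets of each front is at most $s$.

A step destroys $O(1)$ facets and creates as many, each of weight $O(1)$.

### 4.2 From a schedule to a plan

Averaging the height functions does not increase their cut cost, by convexity. The difficulty is that averaging also spreads the motion into regions whose values are not in the cache. We choose a scale at which this effect is small, and remove most of what remains by rounding.

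For a cache size $S$, put $\ell=S^{1/d}$. Fix a box $B_\varepsilon(S)=B(L,H)$ with $L=\ell/\varepsilon^2+O(1)$ and $H=\ell/\varepsilon+O(1)$.

**Lemma 4 (Coarsening).** If $\ell\ge8^J$, there are a number $r\in[2^{-J}\eta\ell,\ \eta\ell]$ and a plan such that
$$mr=(1+O(\varepsilon))L,\qquad \beta r=(1+O(\varepsilon))H,\qquad sr^d=(1+O(\varepsilon))S,$$
$$Yr^d\le(1+O(\varepsilon))\,Z(B_\varepsilon(S),S)+O(L^d).$$

*Proof.* Take an order and a set $F$ that attain the spill number. At each instant, let $X$ consist of the computed vertices and the vertices of level at most 0 over $[0,L)^d$. We ignore a margin of width $O(1)$, so that Lemma 3 applies.

Add to $F$ the $O(L^d)$ vertices that are live at the first or the last instant. At every instant, at most $S$ live vertices are then outside $F$.

*Step 1: windows.* An *event* is the computation or a use of a vertex of $F$. There are $O(|F|)$ events. Cut the order greedily into $O(1+|F|/(\varepsilon S))$ *windows* of at most $\varepsilon S$ events each. Let $\psi_i(x)$ be the increase of $f_1(x)$ during window $i$.

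Suppose $\psi_i(x)>0$. Lemma 2 gives a path near $x$ from a vertex of level at most 0 to a vertex computed in the window. This path contains a vertex that is live at the start of the window and is used during it. There are at most $(1+\varepsilon)S$ such vertices. So the number $A$ of pairs $(i,x)$ with $\psi_i(x)>0$ satisfies
$$A=O(S+|F|/\varepsilon).$$

*Step 2: the scale.* Given $R\ge1$, call window $i$ *slow at* $\xi\in\mathbb R^d$ if some vertex within horizontal distance $3R$ of $\xi$ is live throughout the window. In that case, Lemma 3(b,c) gives $\psi_i\le k_1R$ within distance $3R$ of $\xi$, for a constant $k_1$. Put
$$T(R)=\sum_{(i,x):\ \psi_i(x)\le k_1R}\psi_i(x)/R.$$
As $R$ ranges over $\ell/2,\ell/4,\dots,\ell/2^J$, each pair contributes a geometric series of sum at most $2k_1$. We can therefore fix one of these values with $T(R)\le2k_1A/J$. Put $r=\eta R$, and note that $R\ge4^J$.

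*Step 3: the fronts.* Extend each function $f$ on $\mathbb Z^d$ to be constant on unit cubes. Let $\tilde f$ be its convolution with $R^{-d}\rho(\cdot/R)$, where $\rho$ is a fixed smooth probability density supported in $[-1,1]^d$. By Lemma 3(b),
$$\nabla\tilde f_a=O(1),\qquad\nabla^2\tilde f_a=O(1/R),\qquad\nabla\tilde f_a-\nabla\tilde f_1=O(1/R).$$
Convolve Lemma 3(a) and expand to first order. For $p=\nabla\tilde f_1(\xi)$ this gives
$$-O(1/R)\le(1,-p)\cdot\delta_e+\tilde f_a(\xi)-\tilde f_b(\xi)\le\tilde\lambda_a(\xi)+O(1/R).\tag{2}$$

Put $m=\lfloor(L-10\ell)/r\rfloor$, and place each point $v\in[0,m]^d$ at $\xi_v=(5\ell,\dots,5\ell)+rv$. Draw one number $\theta$ uniformly from $[0,\eta)$. At each instant, give grid point $v$ the value
$$\eta\left\lfloor\frac{(1-\varepsilon)\tilde f_1(\xi_v)/r+\theta}{\eta}\right\rfloor .$$
One computation raises each value by at most $\eta$. When it raises several, we perform these steps one at a time and attach them to the instant just after the computation.

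On a cell $\sigma$, the resulting gradient is $p'=(1-\varepsilon)\nabla\tilde f_1(\xi)+O(\eta)$ for every $\xi$ in the image of $\sigma$. Use the offsets $(1-\varepsilon)\tilde f_a(\xi)+\varepsilon o^0_a$. By (2), the slack of each edge leaving $a$, for the form $(1,-p')$, lies between $\Omega(\varepsilon)$ and $\tilde\lambda_a(\xi)+O(\varepsilon)$.

The lower estimate survives a change of $O(\eta)$ in $p'$, so $p'\in(1-\eta)P$. The upper estimate gives $h(1,-p')\le(1+O(\varepsilon))\sum_a\tilde\lambda_a(\xi)$, since $h$ is bounded below on $P$.

Let $\omega_\sigma(u)$ be the integral, over the image of $\sigma$, of the smoothed indicator of the point over which $u$ lies. Then $\sum_\sigma\omega_\sigma(u)\le1$. Also, $\omega_\sigma(u)=0$ unless $u$ is within distance $3R$ of the image of every corner of $\sigma$. Integrating the upper estimate shows that, for a constant $k_2$, the current facet $\varphi$ of $\sigma$ satisfies
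$$r^dw(\varphi)\le(1+k_2\varepsilon)\sum_{u\ \text{live}}\omega_\sigma(u).\tag{3}$$

*Step 4: bad steps.* Call a step *bad* if it raises $v$ during a window that is slow at $\xi_v$. The expected number of steps at $v$ during window $i$ is at most $\tilde\psi_i(\xi_v)/(\eta r)$. A column influences $O((R/r)^d)$ grid points, each with coefficient $O(R^{-d})$. Hence
$$r^d\,\mathbb E[\#\text{bad steps}]=O\big(T(R)/\eta^2\big)=O\big(\varepsilon(|F|+S)\big).$$
The first and last fronts are both constant with probability $1-O(1/(\eta r))>1/2$. By Markov's inequality, we can fix $\theta$ so that they are constant and the number of bad steps is at most twice its expectation. Subtract a constant so that the first front is 0. Then $m$ and $\beta$ have the stated sizes.

*Step 5: the spills.* Set $y=w$ on the facets of the first and last fronts, and on all facets created or destroyed by a bad step. These contribute $O(L^d+\varepsilon|F|)$ to $Yr^d$.

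Any other facet $\varphi$, on a cell $\sigma$, is created in some window $i$ and destroyed in some window $j\ge i$. Neither step is bad. So no vertex with $\omega_\sigma>0$ is live throughout window $i$, or throughout window $j$.

Let $F(\varphi)$ be the set of vertices of $F$ that are live throughout some window strictly between $i$ and $j$. Put
$$y(\varphi)=\min\Big(w(\varphi),\ (1+k_2\varepsilon)\,r^{-d}\sum_{u\in F(\varphi)}\omega_\sigma(u)\Big).$$
A vertex $u$ with $\omega_\sigma(u)>0$ is charged by at most one facet of $\sigma$. Otherwise it would be live throughout the window that destroys the earlier facet. These spills therefore contribute at most $(1+k_2\varepsilon)|F|$ to $Yr^d$.

It remains to bound the memory. Consider a front attached to an instant of window $k$, and one of its facets $\varphi$ of this second kind. A live vertex with $\omega_\sigma>0$ is outside $F$, or has an event in window $k$, or is in $F$ and live throughout window $k$. In the last case $i<k<j$, so the vertex belongs to $F(\varphi)$. The first two cases cover at most $(1+\varepsilon)S$ vertices in all. By (3), the sum of $w-y$ over the front is at most $(1+O(\varepsilon))S/r^d$. ∎

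### 4.3 From a plan to a schedule

**Lemma 5 (Refinement).** Consider a plan with $\beta\le m$, and an integer $\Lambda\ge1/\eta$ such that $B'=B(m\Lambda,\beta\Lambda)$ is a box. With a cache of size $(s+O(1))\Lambda^d$, the box $B'$ can be computed with at most
$$Y\Lambda^d+O\big(m^d\Lambda^d+m^d\beta\Lambda^{d-1}/\eta^2\big)$$
loads.

*Proof.* Every gradient $p$ in the plan lies in $\eta\mathbb Z^d$. So the values of $(1,-p)$ on $\mathbb Z^n$ form a group $\gamma\mathbb Z$, where $1/\gamma$ is an integer of size $O(1/\eta)$. Using (1), fix optimal offsets $o(p)$ in this group, with $o_1(p)=0$.

Magnify the cells by $\Lambda$, and assign each column of $B'$ to a cell that contains it. Put $G_j(x)=\Lambda g_j(x/\Lambda)$. Let $D_j$ be the set of vertices $(a,z)$ in these columns with
$$t(z)\le G_j(\pi(z))+o_a(p),$$
where $p$ is the gradient of $g_j$ on the assigned cell. Let $X_j$ consist of $D_0\cup\dots\cup D_j$ and all its ancestors.

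*Shape of $X_j$.* Suppose that $(a,z)$, over $x$, is equal to or an ancestor of $(b,z')\in D_i$, over $x'$. Then $z'-z$ is within $O(1)$ of $\mathcal C$, so
$$t(z'-z)\ge\max_{p\in P}p\cdot(x'-x)-O(1).$$
The gradients of $G_i$ lie in $(1-\eta)P$. For $x$ in the box, it follows that
$$t(z)\le G_i(x)-\Omega(\eta|x'-x|)+O(1).\tag{4}$$
In particular, in every column of the box, the boundary of $X_j$ is within $O(1)$ of $G_j$.

Now let $x$ be at distance at least $k_3/\eta$ from the boundary of its cell, for a large constant $k_3$. We claim that $X_j$ and $D_j$ agree over $x$. There are three cases for $i\le j$.

- If $x'$ is assigned to another cell, then (4) gives $(a,z)\in D_j$.
- If $g_i\ne g_j$ on the cell, then $G_j(x)-G_i(x)=\Omega(k_3)$, and (4) again gives $(a,z)\in D_j$.
- Otherwise the same conclusion follows from legality of the offsets.

Inequality (4) also shows that, over the box, $X_j\setminus X_{j-1}$ lies within horizontal distance $O(1/\eta)$ of the cells changed by step $j$. It therefore fits in a cube of side $O(\Lambda)$.

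*Live vertices of a facet.* The *core* of a cell consists of its columns at distance at least $2k_3/\eta$ from the boundary. There, the live vertices of statement $a$ are those for which the value of $(1,-p)$ lies in a half-open interval. Its length $h_a\in\gamma\mathbb Z$ is the largest slack of an edge leaving $a$, and $\sum_ah_a=h(1,-p)$.

The interval contains $h_a/\gamma$ elements of $\gamma\mathbb Z$. Each of them occurs in a fraction $\gamma$ of the columns, with period $1/\gamma$ in every coordinate. So the core of a facet has at most $w\Lambda^d+O(\Lambda^{d-1}/\eta)$ live vertices.

*Execution.* First compute $X_0\cap B'$, then the sets $V_j=(X_j\setminus X_{j-1})\cap B'$ in turn, and finally $B'\setminus X_M$. Within each set, follow increasing level. The first and last sets have $O(m^d\Lambda^d)$ vertices, and we allow $O(1)$ loads for each.

Between steps, keep $\lfloor(w-y)\Lambda^d\rfloor$ of the live core vertices of each facet in the cache. Keep all those in $B'$ if there are fewer. These vertices are computed in the step that creates the facet. For the facets of $g_0$, keep nothing.

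While computing $V_j$, also hold $\mathrm{In}(V_j)$ and the computed vertices of $V_j$ that still have a pending successor in $B'$. This takes $O(\Lambda^d)$ extra space.

Loads of $\mathrm{In}(B')$ and of the facets of $g_0$ total $O(m^d\Lambda^d)$. Apart from these, a step loads at most $y\Lambda^d+O(\Lambda^{d-1}/\eta)$ vertices for each facet that it destroys, and $O(\Lambda^{d-1}/\eta)$ vertices outside the cores. Summing over the $(m+1)^d\beta/\eta$ steps gives the bound. ∎

## 5 Potential Bound Derivation

At depth two, a front is a polygonal line. We join its cached parts end to end and track the signed area between the resulting line and its chord.

**Lemma 6.** If $d=1$, every plan satisfies
$$Y\ge\frac{\Pi\,(m-1)\beta}{s+O(1)}-s-O(\beta).$$

*Proof.* Number the cells from left to right. Let $p_i$, $w_i$ and $y_i$ be the slope, weight and spill of the current facet of cell $i$. The forms $(1,-p_i)/w_i$ belong to $U$, so
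$$|p_i-p_j|\le w_iw_j/\Pi.\tag{5}$$
Let $\alpha_i=1-y_i/w_i$ be the cached fraction of the facet, and define
$$\Phi=\frac12\sum_{i<j}\alpha_i\alpha_j(p_j-p_i).$$

We perform each step in three phases. First raise to 1 the fractions of the facets about to be destroyed. Then move the grid point. Finally lower the fractions of the new facets to their prescribed values. We also start and finish with all fractions at 0, so that $\Phi$ is 0 at both ends. Throughout, $\sum_j\alpha_jw_j\le s'=s+O(1)$.

By (5), changing $\alpha_i$ by an amount $\tau$ changes $\Phi$ by at most $|\tau|w_is'/(2\Pi)$. The sum of $|\tau|w_i$ over the whole plan is at most $2Y+2s$. So these changes add at most $(Y+s)s'/\Pi$ to $\Phi$.

Raising an interior grid point replaces $(p_i,p_{i+1})$ by $(p_i+\eta,p_{i+1}-\eta)$ while $\alpha_i=\alpha_{i+1}=1$. The terms that involve a third cell depend only on $p_i+p_{i+1}$, so their sum does not change. Hence $\Phi$ drops by exactly $\eta$. The total drop over these steps is $(m-1)\beta$.

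Each of the $2\beta/\eta$ steps at an endpoint changes $\Phi$ by $O(\eta s')$. Therefore $(m-1)\beta\le(Y+s+O(\beta))\,s'/\Pi$. ∎

## 6 Partition Bound Derivation

For arbitrary depth we cut a plan into segments of tuned length, as in [3, 4]. We bound the volume of a segment by the Wulff inequality, a consequence of the Brunn–Minkowski inequality [5].

Let $W\subset\mathbb R^n$ be a convex body and $E$ a bounded polyhedral set. Give a face of $E$ with outer unit normal $\nu$ the weight $\mathrm{area}\times\max_{z\in W}\nu\cdot z$. The inequality states that
$$\text{total weight of }\partial E\ \ge\ n\,(\mathrm{vol}\,W)^{1/n}(\mathrm{vol}\,E)^{(n-1)/n}.\tag{6}$$

**Lemma 7.** Every plan satisfies
$$Y\ge\big(1-O(1/s)\big)\,\frac d2\Big(\frac{\mathrm{vol}\,W}{2s}\Big)^{1/d}m^d\beta-O(s+m^{d-1}\beta).$$

*Proof.* By the definition of $W$, a facet has weight at most $w(\varphi)$ in (6), for either orientation.

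The *expense* of a step is the total spill of the facets that it creates or destroys, plus the weight of the area that it sweeps on the side walls of $[0,m]^d\times[0,\beta]$. Each step has expense $O(1)$, and the total is at most $2Y+O(m^{d-1}\beta)$. Cut the plan into segments of expense between $2ds$ and $2ds+O(1)$, the last one possibly smaller.

Let $E$ be the region swept by a segment. Its boundary consists of facets of the first front that the segment destroys, facets of the last front that it creates, and parts of the walls. The unspilled weight on each of these two fronts is at most $s$. So $\partial E$ has weight at most
$$2s+2ds+O(1)=2ns+O(1).$$
By (6), $\mathrm{vol}\,E\le(2s+O(1))^{n/d}(\mathrm{vol}\,W)^{-1/d}$. Summing over the segments gives
$$m^d\beta\le\Big(\frac{2Y+O(m^{d-1}\beta)}{2ds}+1\Big)\frac{(2s+O(1))^{n/d}}{(\mathrm{vol}\,W)^{1/d}},$$
which rearranges to the claim. ∎

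Only forms in $\mathcal C^*$ constrain $W$, because a schedule cannot produce other cuts. This restriction is what makes the bound exact for `seidel-2d`.

## 7 Complete Framework

### 7.1 From boxes to domains

We need one crude schedule. Fix $n$ independent forms in $\mathcal C^*$ with legal offsets, and cut each function $\nu\cdot z-o_a$ into intervals of length $\kappa$. The resulting *standard tiles* can be executed in lexicographic order.

Following increasing level inside a tile takes $O(\kappa^d)$ loads and $O(\kappa^d)$ space. So we may take $\kappa=\Theta(\ell)$. With Lemma 1(c), this gives $O(1/\ell)$ loads per point for $N\Delta$ when $N\ge\ell$, and for any box with sides at least $\ell$.

**Lemma 8.** Let $B=B(L,H)$ with $\ell\le H\le L\le N$, and let $S=\ell^d$ be large. Then
$$\big(1-O(\tfrac LN)\big)\frac{Z(B,S)}{L^dH}\le\frac{Q(N\Delta,S)}{\mathrm{vol}(N\Delta)}\le\big(1+O(\tfrac LN)\big)\Big(\frac{Q(B,S)}{L^dH}+O\big(\tfrac{H}{L\ell}+\tfrac1H\big)\Big).$$

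*Proof.* For the lower bound, apply Lemma 1(a,b) to the translates of $B$ that lie inside the domain.

For the upper bound, take the translates that meet the domain and process them one slab of $H$ levels at a time. Within a slab, let $K$ consist of the sources of the edges that enter one of these boxes from another box of the slab, together with their ancestors in the slab.

The set $K$ lies within horizontal distance $O(H)$ of the box walls. Compute it first with standard tiles, at a cost of $O(L^{d-1}H^2/\ell)$ per box.

All operands of $B\setminus K$ outside this set now lie in $K$ or below the slab. By Lemma 3(c), applied to the union of $K$ and the lower slabs, there are $O(L^d)$ of them. So $B\setminus K$ costs at most $Q(B,S)+O(L^d)$ by Lemma 1(c). Finally, restricting to $N\Delta$ adds $O(N^d)$ loads. ∎

### 7.2 Existence and computation of the constant

*Proof of Theorem 1.* Define
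$$\zeta_\varepsilon(S)=\frac{\ell\,Z(B_\varepsilon(S),S)}{L^dH}.$$
Standard tiles show that $\zeta_\varepsilon(S)=O(1)$. Let $S=\ell^d$ and $S'=\ell'^d$ be two cache sizes with $\ell,\ell'\ge8^J$, and let $N\ge\ell'/\varepsilon^3$. We claim that
$$\zeta_\varepsilon(S')-O(\varepsilon)\le\frac{\ell'\,Q(N\Delta,S')}{\mathrm{vol}(N\Delta)}\le\zeta_\varepsilon(S)+O(\varepsilon).\tag{7}$$

The left inequality is Lemma 8. For the right one, take the plan that Lemma 4 gives for $S$. It has $s=\Omega(\eta^{-d})$ and
$$\frac{Y\,s^{1/d}}{m^d\beta}\le\zeta_\varepsilon(S)+O(\varepsilon).\tag{8}$$
Choose $\Lambda=(1-O(\varepsilon))\,r\ell'/\ell$ so that $B'$ is a box and the cache required by Lemma 5 is at most $S'$. The sides of $B'$ are $\Theta(\ell'/\varepsilon^2)$ and $\Theta(\ell'/\varepsilon)$. The number of loads per point of $B'$ is at most
$$\frac{Y}{m^d\beta\Lambda}+O\Big(\frac1{\beta\Lambda}+\frac1{\eta^2\Lambda^2}\Big)\le\frac{\zeta_\varepsilon(S)+O(\varepsilon)}{\ell'}.$$
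Here we used $\Lambda\ge2^{-J-1}\eta\ell'$ and $\ell'\ge8^J$. Applying Lemma 8 to $B'$ proves (7).

Exchanging $S$ and $S'$ in (7) gives $|\zeta_\varepsilon(S)-\zeta_\varepsilon(S')|=O(\varepsilon)$. Let $c$ be the lower limit of the middle term of (7) for the unit cube, taken first in $N$ and then in $S'$. This number does not depend on $\varepsilon$, and
$$|c-\zeta_\varepsilon(S)|=O(\varepsilon)\quad\text{whenever }S\ge8^{dJ}.\tag{9}$$
So the middle term of (7) is $c+O(\varepsilon)$ for every $\Delta$. Taking the smallest admissible $\varepsilon$ gives the stated error term. If no small $\varepsilon$ is admissible, the statement follows from standard tiling.

Two programs with the same $U$ have the same $\mathcal C^*$ and $h$, and hence the same plans. Coarsening for one and refining for the other shows that their constants agree. Positivity of $c$ follows from the lower bound in Theorem 3, proved below.

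To compute $c$, choose $\varepsilon$ according to the requested precision and put $S=8^{dJ}$. Find $Z(B_\varepsilon(S),S)$ by enumerating all orders and all sets $F$, and return $\zeta_\varepsilon(S)$. By (9), this is correct. ∎

The proof also shows that one finite plan, magnified according to the cache size, comes within $O(\varepsilon)$ of the optimal constant for all large caches.

### 7.3 Closed forms

*Proof of Theorems 2 and 3.* Apply Lemma 7, or Lemma 6 when $d=1$, to the plan in (8). It has $s=\Omega(\eta^{-d})$, $m=\Theta(s^{1/d}/\varepsilon^2)$ and $\beta=\Theta(s^{1/d}/\varepsilon)$. So all error terms contribute $O(\varepsilon)$ to the left side of (8). Using (9) and letting $\varepsilon\to0$, we get
$$c\ge\frac d2\Big(\frac{\mathrm{vol}\,W}2\Big)^{1/d},\qquad\text{and}\qquad c\ge\Pi\ \text{ if }d=1.$$

For the upper bound, take primitive integer forms $\nu_0,\dots,\nu_d\in\mathcal C^*$ with
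$$\frac{\prod_ih(\nu_i)}{|\det(\nu_0,\dots,\nu_d)|}=\Pi.$$
By (1), they have integer optimal offsets. Put $\theta_i(a,z)=\nu_i\cdot z-o_{i,a}$. The values that cross a cut $\theta_i\le j$ fill exactly $h(\nu_i)$ lattice hyperplanes, counted over all statements.

For a large integer $\kappa$, form tubes by cutting each $\theta_i$, for $1\le i\le d$, into intervals of length $\kappa h(\nu_i)$. Execute the tubes in lexicographic order. Inside a tube, follow the lexicographic order on $(\theta_0,\dots,\theta_d,\text{level})$, and keep each value until its last use in that tube.

A lattice hyperplane of $\nu_0$ meets a tube in $\Pi\kappa^d/h(\nu_0)+O(\kappa^{d-1})$ points. So a cache of size $\Pi\kappa^d+O(\kappa^{d-1})$ suffices. The error term also covers the tube walls and the edge of the partly computed hyperplane.

A value is loaded once by each other tube that uses it. This gives $d/\kappa+O(\kappa^{-2})$ loads per point, so $c\le d\,\Pi^{1/d}$. For $d=1$, this proves Theorem 2.

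If $U$ is a simplex, its vertices are $0$ and $n$ independent forms. Then $W$ is a parallelepiped of volume $2^n\Pi$, and the two bounds of Theorem 3 coincide. ∎

**Stores.** All our lower bounds hold for $Z$, and every reloaded value must also be stored. If stores are charged and there are $O(N^d)$ outputs, the optimal constant for the total traffic is therefore $2c$.

## 8 Evaluation on PolyBench

Table 1 gives the coefficient of the leading term in the number of loads. The sizes $N$ and $T$ grow in fixed proportion and are much larger than $S^{1/d}$, and $S$ tends to infinity. Boundary statements affect only lower-order terms.

The Jacobi and heat kernels perform two sweeps per time step, so their entries correspond to $2c$. Appendix A contains the calculations.

| kernel | leading term | lower bound [1] | schedule [1] | new lower bound | new upper bound | old ratio | new ratio |
|---|---|---|---|---|---|---|---|
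| `jacobi-1d` | $NT/S$ | 0.25 | 4 | $4$ | $4$ | 16 | **1** |
| `seidel-2d` | $N^2T/\sqrt S$ | 0.38 | 4 | $2\sqrt2$ | $2\sqrt2$ | 10.4 | **1** |
| `jacobi-2d` | $N^2T/\sqrt S$ | 0.38 | 8 | $2\sqrt{14/3}$ | $2\sqrt6$ | 20.8 | <1.14 |
| `heat-3d` | $N^3T/\sqrt[3]S$ | 0.81 | 12 | $3\sqrt[3]5$ | $6$ | 14.8 | <1.17 |
| `fdtd-2d` | $N^2T/\sqrt S$ | 0.35 | 13.9 | $3\sqrt2$ | $3\sqrt3$ | 39.2 | <1.23 |

*Table 1. Scaling constants for loads without recomputation.*

For `jacobi-1d`, the hand-written schedule of [1] already has the optimal constant. For the other four kernels, both the bound and the schedule can be improved.

Neither side of Theorem 3 is always exact. For `jacobi-1d`, the left side is $3/2$ while $c=2$. For `jacobi-2d`, the right side is $2\sqrt2$ while hexagonal tubes give $c\le\sqrt6$. In particular, the formula of Theorem 2 does not extend to depth three.

## 9 Related Work

Hong and Kung [3] introduced the pebble game and the partition method, and obtained the order $S^{-1/d}$ for grid computations. Frigo and Strumpen [6] attain this order for stencils without knowing the cache size. Sharp constants are known for matrix multiplication [4] and for symmetric linear algebra kernels [7]. Demmel and Rusciano [8] attain the Brascamp–Lieb bounds of Christ et al. [9] for loops without dependences.

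Elango et al. [10, 11] derived bounds for Jacobi iterations and a compile-time analysis of orders of magnitude. IOLB [1] added scaling constants, and was later strengthened for programs with reductions and broadcasts [12].

Kwasniewski et al. [13] report larger stencil constants than [1] by optimizing over rectangular subcomputations. They work in the red-blue game, which charges stores and allows recomputation, so their values are not directly comparable with Table 1. Hupp and Jacob [14] use isoperimetric inequalities to bound the constant of the non-compulsory traffic of a single stencil sweep.

Systems of uniform recurrences go back to Karp, Miller and Winograd [15]. The tubes of Sec. 7.3 are classical tilings [16], and the hexagons of Appendix A are those of Grosser et al. [17]. Boulet et al. [18] and Xue [19] optimize communication within the family of parallelepiped tilings. Theorem 2 compares this family with all schedules.

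Several ideas in the proofs have earlier sources. The linear program for $h$ is the register minimization problem of Leiserson and Saxe [20]. Potential functions were used for the I/O complexity of matrix transposition [21]. Passing from a lattice to a continuous surface energy, and choosing a scale by pigeonhole, are standard in the calculus of variations [22]. To our knowledge, the existence and computability of the optimal constant, the coarsening of arbitrary schedules, and the lower bound of Theorem 2 are new.

## 10 Conclusion

For a uniform program executed without recomputation, the best scaling constant over all schedules is well defined and computable to any precision. It has a closed form at depth two, and at any depth when the polytope $U$ is a simplex. Both formulas require only polyhedral operations on the data-flow graph, so a tool such as IOLB could report them.

Closed forms for `jacobi-2d`, `heat-3d` and `fdtd-2d` remain open, as does a practical algorithm for the general case. Our results do not cover recomputation, read-only coefficient arrays, or other broadcast dependences.

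## A Full Examples

Here $t$ denotes the sweep index, and a linear form is written $\nu=(\nu_t,\nu_1,\dots,\nu_d)$.

### A.1 Jacobi and heat

The dependence vectors are $(1,0)$ and $(1,\pm e_i)$ for $1\le i\le d$. The cone $\mathcal C^*$ is given by $\nu_t\ge\max_i|\nu_i|$, and $h(\nu)=\nu_t+\max_i|\nu_i|$. The nonzero vertices of $U$ are $(1,0,\dots,0)$ and $\frac12(1,\pm1,\dots,\pm1)$. Hence
$$W=\{(t,x):|t|\le1,\ |t|+\|x\|_1\le2\}.$$

- For $d=1$, the largest determinant is $1/2$, so $c=2$ by Theorem 2.
- For $d=2$, we have $\mathrm{vol}\,W=28/3$, so $c\ge\sqrt{14/3}$. The largest determinant is again $1/2$.
- For $d=3$, we have $\mathrm{vol}\,W=10$, so $c\ge\frac32\sqrt[3]5$. The forms $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ each have cost 2, and their determinant is $\pm16$. So $\Pi\le1$ and $c\le3$.

For the hexagonal schedule when $d=2$, put $u=x_1+x_2$ and $v=x_1-x_2$. In the $(t,v)$ plane, the dependences project to $(1,0)$ and $(1,\pm1)$.

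Tile this plane by the hexagon $|t|\le\kappa$, $|t|+|v|\le2\kappa$, with centers on the lattice generated by $(\kappa,\pm3\kappa)$. Executing the hexagons by increasing time of their centers is legal [17]. Sweep the tube over each hexagon by increasing $t+u$, breaking ties by $t$ and then by $v$.

Each line with fixed $(t,v)$ holds one live value, so a cache of size $6\kappa^2+O(\kappa)$ suffices. The tube loads $2\kappa+O(1)$ lines through each of its three lower sides and computes $6\kappa^2$ lines. This gives $c\le\sqrt6$.

### A.2 Gauss–Seidel

Consider the in-place sweep with the full $3^d$-point neighborhood. The kernel `seidel-2d` is the case $d=2$. The dependence vectors are $(1,0)$, $(0,\delta)$ and $(1,-\delta)$, for all lexicographically positive $\delta\in\{-1,0,1\}^d$.

The cone $\mathcal C^*$ is defined by
$$\nu_t\ge\sum_j\nu_j,\qquad\nu_i\ge\sum_{j>i}\nu_j\quad(1\le i\le d),$$
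and $h(\nu)=\nu_t$ on it. So $U$ is a simplex. The extreme rays of the cone are
$$(1,0,\dots),\quad(1,1,0,\dots),\quad(2,1,1,0,\dots),\quad(4,2,1,1,0,\dots),\ \dots$$
and their determinant is 1. Hence $\Pi=2^{d(d-1)/2}$, and Theorem 3 gives, in every dimension,
$$c=d\,2^{(d-1)/2}.$$

### A.3 FDTD

The kernel `fdtd-2d` has three statements, each with a self-loop of vector $(1,0,0)$. Every other edge can be paired with a return edge so that the two vectors sum to $(1,0,0)$. So no legal slack exceeds $\nu_t$, and $h(\nu)=3\nu_t$.

The elementary circuits have vectors $(1,0,0)$, $(1,\pm1,0)$ and $(1,0,\pm1)$. The nonzero vertices of $U$ are therefore $\frac13(1,\pm1,\pm1)$. Thus $W$ is the octahedron $|t|+\|x\|_1\le3$, of volume 36, and $\Pi=27/4$. Theorem 3 gives $3\sqrt2\le c\le3\sqrt3$.
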